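# Sharp Cluster Size Thresholds for Nonparametric Causal Survival Analysis under Unit-Level Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under clustered interference, counterfactual risks can be estimated nonparametrically from right censored data at the parametric rate, provided cluster sizes are bounded. This paper determines how fast the size may grow. The setting is $m$ clusters of common size $n$ without covariates, with unit-level treatment overlap and follow-up probabilities bounded away from zero. The targets are risks and direct effects under treated proportion bound policies whose bound is at most one half and is met with probability bounded away from zero. Uniformly consistent estimation is shown to be possible if and only if $n\le\{1+o(1)\}\log_2m$. Below this limit the minimax exponent is found exactly, and the parametric rate is lost at an explicit multiple of $\log_2m$ that depends on overlap. Above it, when $m=2^{(1-\gamma)n}$ for small fixed $\gamma$, the minimax error lies between two powers of $\gamma$ if the treatment distribution is unknown, and is exponentially small in $1/\gamma$ if it is known.

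## 1 Introduction

When the treatment of one unit can affect other units in its cluster (Hudgens & Halloran 2008), a cluster of size $n$ has $2^n$ treatment vectors. Both the event time and the censoring time of a unit may depend on the whole vector. Lee, Zeng, Emch, Clemens & Hudgens (2024), hereafter LZECH, developed cross-fitting estimators for this setting, extending the methods of Lee, Zeng & Hudgens (2025) to censored outcomes. Their theory gives $m^{-1/2}$ convergence without restricting interference within clusters, but their condition (L3) bounds the cluster size. They list growing clusters as a topic for future research.

Large clusters are an obvious problem for policies whose inverse probability weights grow exponentially with $n$. The treated proportion bound (TPB) policies in the LZECH cholera analysis are different. If each unit has overlap given the other units' treatments, and follow-up and the coverage bound have probabilities bounded away from zero, the LZECH estimating function is bounded uniformly in $n$. One might therefore hope to remove (L3) for these policies.

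In this paper it is shown that (L3) can be relaxed only to logarithmic growth, whatever the estimator. For equal-sized clusters without covariates, the sharp constants are found for both the parametric rate and consistency. The same thresholds hold when the treatment distribution is known, a case that would pose no difficulty without censoring.

The closest earlier results concern a discrete confounder with $k$ categories. Zeng et al. (2024) proved a lower bound of order $m^{-1/2}+k/(m\log m)$ for the root mean squared error of the average treatment effect, and Tan & Syrgkanis (2026) report a matching estimator. That bounded influence functions do not ensure uniform estimability goes back to Robins & Ritov (1997). Kandiros et al. (2026) and Karwa & Airoldi (2026) give minimax theory for designed experiments under interference with fully observed outcomes.

Substituting $k=2^n$ in the discrete confounder rate gives the wrong answer here. The categories are themselves treatment vectors, so overlap links the probabilities of neighboring categories. As a result, the parametric rate can persist when $2^n$ is polynomially larger than $m^{1/2}$, and any fixed accuracy is attainable from an exponentially small fraction of $2^n$ clusters. The main step is to show that, under overlap alone, the treatment distribution can be learned up to a constant factor on most of its mass from such a sample. Rubinfeld & Vasilyan (2020) obtained sublinear sample sizes under a different constraint on the Boolean cube, monotonicity.

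## 2 Causal estimands and model

### 2.1 Data structure

Data are observed from $m$ independent and identically distributed clusters of size $n$. A cluster has treatment vector $A\in\{0,1\}^n$ with distribution $H$. Unit $j$ has potential event times $T_j(a)$, event time $T_j$, and censoring time $C_j$. The observed data are $A$, $Y_j=\min(T_j,C_j)$ and $1(T_j\le C_j)$, for $j=1,\dots,n$. Dependence within a cluster is unrestricted.

Write $\bar a=n^{-1}\sum_ja_j$, and $|a-a'|$ for Hamming distance. Vectors at distance one are neighbors. Logarithms without a subscript are natural, and $h$ is the binary entropy function in bits.

### 2.2 Target estimands

Fix $\tau>0$ and $\rho\in[0,1/2]$, the range of bounds in the LZECH application. Let $F_j(a)=\mathrm{pr}\{T_j(a)\le\tau\}$. The TPB policy draws treatment from $H$ conditioned on $\bar A\ge\rho$, so $\rho=0$ is the factual scenario. The overall risk, and the risk when untreated ($b=0$) or treated ($b=1$), are
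$$\mu=E\Big\{n^{-1}\sum_jF_j(A)\,\Big|\,\bar A\ge\rho\Big\},\qquad \mu_b=E\Big\{n^{-1}\sum_jF_j(b,A_{-j})\,\Big|\,\bar A\ge\rho\Big\}.$$
The direct effect is $DE=\mu_1-\mu_0$. Throughout, $\Psi$ is any one of $\mu,\mu_0,\mu_1,DE$.

### 2.3 Assumptions and minimax risk

**Assumption 1.** For fixed $\kappa>1$ and $d\in(0,1/4]$:

- (A1) *Identification:* $T=T(A)$, $T(a)\perp A$ for all $a$, and $C_j\perp T_j\mid A$.
- (A2) *Unit-level overlap:* $1/(1+\kappa)\le\mathrm{pr}(A_j=1\mid A_{-j})\le\kappa/(1+\kappa)$.
- (A3) *Follow-up and coverage:* $\mathrm{pr}(Y_j>\tau\mid A)\ge d$ and $p:=\mathrm{pr}(\bar A\ge\rho)\ge d$.

Condition (A2) says that $H(a)\le\kappa H(a')$ for all neighbors $a,a'$. Positive functions with this property are called log-Lipschitz (e.g., Gourdeau et al. 2019). The property is preserved by maxima and mixtures. Let $\mathcal H$ be the set of log-Lipschitz distributions, and let $\mathcal P$ be the set of laws satisfying Assumption 1. The minimax risks for unknown and known $H$ are
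$$R(m,n)=\inf_{\widehat\Psi}\sup_{P\in\mathcal P}E|\widehat\Psi-\Psi|,\qquad R^{\rm kn}(m,n)=\sup_H\inf_{\widehat\Psi}\sup_{P\in\mathcal P:\,A\sim H}E|\widehat\Psi-\Psi|.$$
Both are nonincreasing in $m$, and $R^{\rm kn}\le R$.

Put $\sigma_j(a)=a$ for $\mu$ and $\sigma_j(a)=(b,a_{-j})$ for $\mu_b$. Let $W_j(a)=\mathrm{pr}\{\bar A\ge\rho,\ \sigma_j(A)=a\}$. For these three risks,
$$\Psi=\frac1{np}\sum_j\psi_j,\qquad \psi_j=\sum_aW_j(a)F_j(a),\qquad W_j(a)\le(1+\kappa)H(a).\tag{1}$$

This representation shows why the LZECH estimating function is bounded uniformly in $n$. Its treatment weights are $W_j(A)/\{pH(A)\}\le(1+\kappa)/d$. Its regression term is
$$\Psi+p^{-1}1(\bar A\ge\rho)\Big\{n^{-1}\sum_jF_j(\sigma_j(A))-\Psi\Big\},$$
and (A3) bounds its censoring terms. Without censoring, $\mu$ would be estimable at rate $m^{-1/2}$ for every $n$ by a ratio of sample means. If $H$ were also known, weighting would do the same for $\mu_0$ and $\mu_1$.

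## 3 Methods

Two estimators $\widehat\psi_j$ are described below. In both cases $\widehat\Psi$ is $n^{-1}\sum_j\widehat\psi_j/\max(\widehat p,d)$ truncated to $[0,1]$, where $\widehat p$ is the sample proportion with $\bar A\ge\rho$. Then
$$|\widehat\Psi-\Psi|\le d^{-1}\Big(n^{-1}\sum_j|\widehat\psi_j-\psi_j|+|\widehat p-p|\Big).\tag{2}$$
The direct effect is estimated by subtraction.

### 3.1 Stratified estimator

Take two folds of size $\lfloor m/2\rfloor$. Let $\widehat W_j$ be the empirical version of $W_j$ in the first. Let $\widehat F_j(a)$ be the Kaplan–Meier estimate of the risk by time $\tau$, computed from unit $j$ of the second-fold clusters with $A=a$. The curve is held constant after the last observation, and $\widehat F_j(a)=0$ if there are no such clusters. Set $\widehat\psi_j=\sum_a\widehat W_j(a)\widehat F_j(a)$.

### 3.2 Nuisance function estimation

When $m$ is much smaller than $2^n$, a pilot estimate of the order of magnitude of $H$ is needed. Fix $\delta\in(0,1)$. Let $V$ be the span of the functions $a\mapsto(-1)^{\sum_{j\in I}a_j}$ over subsets $I$ with $|1-2|I|/n|>\delta$. Define
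$$\|H-H'\|_V=\sup_{v\in V}\big|H\{v>0\}-H'\{v>0\}\big|.$$
Let $\mathbb H$ be the empirical treatment distribution in a fold of size $M=\lfloor m/5\rfloor$, and put $e_n=n(\dim V/M)^{1/2}$. In the manner of Yatracos (1985), choose $\widehat H\in\mathcal H$ such that
$$\|\widehat H-\mathbb H\|_V\le e_n,\qquad \widehat H(a)\ge\mathbb H(a)/2-n^2/M\quad\text{for all }a.\tag{3}$$
If there is none, take $\widehat H$ uniform. For a constant $\Lambda\ge4$, define the scale
$$q(a)=\Lambda\widehat H(a)+2^{-n}/n.$$
If $H$ is known, use $q(a)=\max\{H(a),2^{-n}/n\}$ instead.

### 3.3 Polynomial estimator

For integers $1\le k\le L$, define
$$\Omega(x)=\sum_{i=k}^L\binom Lix^i(1-x)^{L-i}=\sum_{i=k}^L\omega_ix^i.$$
Take two further folds with independent Poisson$(M)$ sizes. If too few clusters remain, an event of probability $o(1)$, return $\widehat\Psi=0$.

Let $M\widehat W_j(a)$ count the clusters with $\bar A\ge\rho$ and $\sigma_j(A)=a$ in the first of these folds. Let $K_a$ count the clusters with $A=a$ in the second, and let $\widetilde F_j(a)$ be the Kaplan–Meier estimate from the first $k$ of them. With $(K)_i=K(K-1)\cdots(K-i+1)$, set
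$$\widehat\psi_j=\sum_a\widehat W_j(a)Z_j(a),\qquad Z_j(a)=\widetilde F_j(a)\sum_{i=k}^L\omega_i\frac{(K_a)_i}{\{Mq(a)\}^i},$$
where $Z_j(a)=0$ if $K_a<k$. Thus censoring is corrected only at treatment vectors that recur at least $k$ times, and the polynomial reweights these vectors to represent the rest.

## 4 Theoretical results

### 4.1 The minimax exponent

For $\theta\in(0,1]$, define
$$s(\theta)=\min\left\{\frac12,\ \frac{\{\log_2(1+\kappa)-1/\theta\}_+}{\log_2\kappa}\right\},\qquad\alpha(\theta)=1-\theta\,h\{s(\theta)\}.$$
The function $\alpha$ is continuous, strictly decreasing where it is below one, and zero at $\theta=1$. Let $\theta^*$ be the unique solution of $\alpha(\theta^*)=1/2$.

**Theorem 1.** *Under Assumption 1, let $m\to\infty$ and $n/\log_2m\to\theta\in(0,1]$.*

*(i) (Parametric rate) If $\theta<\theta^*$, then $R$ and $R^{\rm kn}$ are of exact order $m^{-1/2}$.*

*(ii) (Slower rates) If $\theta\ge\theta^*$, then $R$ and $R^{\rm kn}$ both equal $m^{-\alpha(\theta)+o(1)}$.*

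*The stratified estimator attains these rates.*

Hence no estimator has the LZECH convergence rate uniformly over $\mathcal P$ when $\theta>\theta^*$. The threshold exceeds $1/2$ exactly when $\kappa<7+4\sqrt3$. Table 1 gives examples.

**Table 1.** Threshold $\theta^*$ for the parametric rate.

| $\kappa$ | Range of $\mathrm{pr}(A_j=1\mid A_{-j})$ | $\theta^*$ |
|---|---|---|
| 1.5 | $[0.4,0.6]$ | 0.81 |
| 4 | $[0.2,0.8]$ | 0.57 |
| 9 | $[0.1,0.9]$ | 0.51 |
| 19 | $[0.05,0.95]$ | 0.50 |

### 4.2 More treatment vectors than clusters

**Theorem 2.** *Under Assumption 1, there are $c,\gamma_0>0$ such that the following hold for each fixed $\gamma\in(0,\gamma_0]$, all sufficiently large $n$, and $m=\lceil2^{(1-\gamma)n}\rceil$.*

*(i) (Unknown treatment distribution)* $\quad\gamma^{7/\log\kappa}\le R(m,n)\le\gamma^{c/\log\kappa}$.

*(ii) (Known treatment distribution)* $\quad e^{-4/\gamma}\le R^{\rm kn}(m,n)\le e^{-c/\gamma}$.

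*The constant $c$ depends only on $d$ and an upper bound for $\kappa$. The polynomial estimator attains the upper bounds.*

For small fixed $\varepsilon$ and large $n$, accuracy $\varepsilon$ therefore takes $2^{(1-\gamma)n}$ clusters, with $\gamma$ between two positive powers of $\varepsilon$. If $H$ is known, $\gamma$ is of order $1/\log(1/\varepsilon)$.

**Corollary 1.** *Under Assumption 1, as $m\to\infty$, $R(m,n)\to0$ if and only if $\limsup n/\log_2m\le1$. The same holds for $R^{\rm kn}$.*

For example, $2^{n-n/\log n}$ clusters suffice for consistency, whereas an unrestricted confounder with $2^n$ categories requires more than order $2^n/n$ observations.

## 5 Discussion

The lower bounds carry over to larger models with covariates or varying cluster sizes. They also hold under joint independent censoring, $C\perp T\mid A$, which all the constructions below satisfy.

In the cholera study, $m=5625$, so $\log_2m\approx12.5$, while clusters have about 20 members on average and up to 239. These asymptotic worst-case results do not show that the LZECH estimates are inaccurate. They do indicate that guarantees at such sizes must come from further structure. One example is the exposure summaries that LZECH use in their implementation but do not require in their theory.

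The upper bounds are limited to a common cluster size without covariates. Limit distributions, the exact power of $\gamma$ in Theorem 2(i), and efficient computation of (3) are not addressed.

# Supplementary Material

## A Proofs

Constants $C$ do not depend on $m$ or $n$. Remainders in upper bounds are uniform over $\mathcal P$ and $j$.

### A.1 Lemmas for the upper bounds

**Lemma 1.** *A Kaplan–Meier estimate $\widehat F$ of $F=\mathrm{pr}(T\le\tau)$, based on $k$ independent observations with independent censoring and $\mathrm{pr}(Y>\tau)\ge d$, satisfies $|E\widehat F-F|\le(1-d)^k$ and $\mathrm{var}(\widehat F)\le C/(k+1)$.*

*Proof.* Let $N(t)$ be the number at risk. By the standard representation (Fleming & Harrington 1991, Section 3.2), $\widehat F-F$ is a mean zero martingale integral plus a term bounded by $1\{N(\tau)=0\}$. The variance of the integral is at most the cumulative hazard at $\tau$ times $\sup_{t\le\tau}E[1\{N(t)>0\}/N(t)]$. These factors are at most $1/d$ and $2/\{d(k+1)\}$. Finally, $\mathrm{pr}\{N(\tau)=0\}\le(1-d)^k$. ∎

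The probability $\mathrm{pr}(A_j=1\mid A_1,\dots,A_{j-1})$ is an average of those in (A2), so it obeys the same bounds. In particular,
$$\max_aH(a)\le\{\kappa/(1+\kappa)\}^n.\tag{4}$$

**Lemma 2.** *For $H\in\mathcal H$ and $t>0$, at most $2^{nh(s)}$ vectors have $H(a)\le t$, where*
$$s=\min\left\{\frac12,\ \frac{\{\log_2(1+\kappa)+n^{-1}\log_2t\}_+}{\log_2\kappa}\right\}.$$

*Proof.* Suppose $S=\{H\le t\}$ is nonempty, and let $U$ be uniform on $S$. Let $s_j\le1/2$ be the probability of the less likely value of $U_j$ given $U_1,\dots,U_{j-1}$. Put $\bar s=n^{-1}\sum_jEs_j$. The chain rule for entropy and concavity give $\log_2|S|\le nh(\bar s)$.

The function $y\mapsto-(1-s_j)\log_2y-s_j\log_2(1-y)$ is convex. Its maximum on $[1/(1+\kappa),\kappa/(1+\kappa)]$ is $\log_2(1+\kappa)-s_j\log_2\kappa$. Factoring $H$ into successive conditional probabilities gives
$$-\log_2t\le-E\log_2H(U)\le n\{\log_2(1+\kappa)-\bar s\log_2\kappa\}.$$
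Hence $\bar s\le s$. ∎

The next lemma shows that two distributions in $\mathcal H$ that are close in the weak norm $\|\cdot\|_V$ have a bounded ratio on most of their mass.

**Lemma 3.** *For $H,H'\in\mathcal H$ and every integer $r\ge1$,*
$$H\{H>16\kappa^{4r}H'\}\le2\|H-H'\|_V+25(\kappa^3\delta^2)^r.$$

*Proof.* Let $\mathcal T$ average a function over the $n$ neighbors. The functions $(-1)^{\sum_{j\in I}a_j}$ are an orthogonal eigenbasis of $\mathcal T$, with eigenvalues $1-2|I|/n$. Put $f=H^{1/2}$, $f'=(H')^{1/2}$ and $\lambda=\kappa^{r/2}$. Overlap gives $f/\lambda\le\mathcal T^rf\le\lambda f$, and likewise for $f'$.

Write $\mathcal T^r(f-2\lambda^2f')=v+z$ with $v\in V$ and $z\perp V$. Since $f$ and $f'$ are nonnegative Euclidean unit vectors,
$$\|z\|^2\le\delta^{2r}(1+4\lambda^4)\le5\lambda^4\delta^{2r}.$$

Let $S=\{v>0\}$. On $S$, $\lambda f-2\lambda f'\ge-|z|$. Thus $f'\le(f+|z|)/2$ and $H'\le(H+z^2)/2$ there. Summing over $S$ yields
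$$H(S)\le2\|H-H'\|_V+\|z\|^2.$$

Outside $S$, $f/\lambda-2\lambda^3f'\le|z|$. If also $H>16\kappa^{4r}H'$, that is, $f>4\lambda^4f'$, then $f\le2\lambda|z|$. Such vectors have $H$-mass at most $4\lambda^2\|z\|^2$. The two bounds add to at most $2\|H-H'\|_V+25\lambda^6\delta^{2r}$. ∎

### A.2 Constructions for the lower bounds

**A censoring submodel.** Take $b=0$ for $\mu_0$ and $b=1$ otherwise. Assign a number $u=u(a)\in[0,1]$ to each treatment vector, and generate the potential times independently of $A$ as follows.

Units with $a_j\ne b$ have event time $2\tau$ and censoring time $3\tau$. Units with $a_j=b$ share one independent pair of event and censoring times. The censoring time is uniform on $(0,\tau/2)$ with probability $(1-u)/4$, and is $3\tau$ otherwise. The event time is uniform on $(\tau/2,\tau)$ with probability
$$\phi(u)=1-1/(3+u),$$
and is uniform on $(\tau,2\tau)$ otherwise.

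Early censoring, an observed event before $\tau$, and follow-up beyond $\tau$ then have probabilities
$$(1-u)/4,\qquad(2+u)/4,\qquad1/4.\tag{5}$$
So (A1) and the follow-up condition hold. The observed law $\Pi_{a,u}$ given $A=a$ is affine in $u$, whereas the risk $\phi(u)$ is not.

When $b=1$, $\mu_0=0$ and $DE=\mu_1$. By (1), in every case
$$\Psi=\sum_aw(a)\phi\{u(a)\},\qquad w(a)=\frac1{np}\sum_{j:a_j=b}W_j(a).$$
Here $0\le w(a)\le(1+\kappa)H(a)/p$. Also $w(a)\ge H(a)/n$ if $\bar a\ge\rho$ and $a$ is not constant. For uniform $H$,
$$p\ge1/2,\qquad 1/2\le\sum_aw(a)\le1,\qquad w(a)\le4\cdot2^{-n}.\tag{6}$$

**Priors.** For $\ell\ge2$, let $\pi_+$ and $\pi_-$ put mass $2^{1-\ell}\binom\ell i$ at $i/\ell$, for even and odd $i\in\{0,\dots,\ell\}$ respectively. An $\ell$th difference annihilates polynomials of degree below $\ell$, so their first $\ell-1$ moments agree. On the other hand,
$$g_\ell:=\Big|\int\phi\,d(\pi_+-\pi_-)\Big|=\frac{2^{1-\ell}\,\ell!\,\ell^{-\ell}}{\prod_{i=0}^\ell(3+i/\ell)}\ge\frac{(8e)^{-\ell}}2\ge\frac{22^{-\ell}}2.\tag{7}$$

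The following lemma adapts Poisson moment matching (Jiao et al. 2015, Wu & Yang 2016) and the method of fuzzy hypotheses (Tsybakov 2009) to overlapping perturbations.

**Lemma 4.** *Let $\xi_1,\dots,\xi_D$ be independent draws from one of two finitely supported priors whose mixed moments agree up to a fixed degree $L\ge1$. For every $\xi$ with coordinates in the union of the supports, let $\nu_\xi$ be a finite measure on the observation space with mass at least one, and let $P_\xi$ be its normalization. Suppose that:*

*(a) With the other coordinates fixed, $\nu_\xi$ is affine in $\xi_i$ and depends on it only on a fixed set $E_i$. Moreover $\nu_\xi(E_i)\le\epsilon$ always, where $D(4m\epsilon)^{L+1}\to0$.*

*(b) For some $\Psi_0$ and $g>0$, the event $\{P_\xi\in\mathcal P,\ \Psi\le\Psi_0-g\}$ has probability at least $7/8$ under one prior, and $\{P_\xi\in\mathcal P,\ \Psi\ge\Psi_0+g\}$ has probability at least $7/8$ under the other.*

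*Then for large $m$, every estimator has risk at least $g/4$ at some $P_\xi\in\mathcal P$.*

*Proof.* Consider a Poisson process with intensity $2m\nu_\xi$. Change the prior one coordinate at a time, conditioning on the others. When coordinate $i$ changes, only the independent restriction of the process to $E_i$ is affected. If $\lambda$ is its intensity and $|\lambda|$ the total mass, its law on $k$-point configurations is
$$\sum_{l\ge0}\frac{(-1)^l|\lambda|^l\lambda^{\otimes k}}{l!\,k!}.$$
Terms with $k+l\le L$ have the same expectation under both priors. For large $m$, the change therefore costs at most $\sum_{k>L}(4m\epsilon)^k/k!\le(4m\epsilon)^{L+1}$ in total variation. The total cost tends to zero.

With probability at least $1-(2/e)^m$, the process has at least $m$ points. A random choice of $m$ of them is then a sample from $P_\xi$. So the two mixtures for $m$ clusters are eventually within total variation $1/4$.

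The test comparing $\widehat\Psi$ with $\Psi_0$ thus has error probabilities summing to at least $3/4$. By (b) and Markov's inequality, this sum is at most $1/4$ plus $2/g$ times the maximum risk. ∎

### A.3 Proof of Theorem 1

**Upper bounds.** Let $M=\lfloor m/2\rfloor$ in this proof, and write
$$\widehat\psi_j-\psi_j=\sum_a(\widehat W_j-W_j)(a)\widehat F_j(a)+\sum_aW_j(a)(\widehat F_j-F_j)(a).$$
Given the second fold, the first sum has mean zero and variance at most $1/M$.

Given the second-fold counts $K_a$, the terms of the second sum are independent. By Lemma 1, (1), and $E(K_a+1)^{-1}\le1/\{MH(a)\}$, its expected conditional variance is at most $C/M$. The expected absolute value of its conditional mean is at most
$$(1+\kappa)\sum_aH(a)\{1-dH(a)\}^M\le(1+\kappa)\big(t\,|\{H\le t\}|+e^{-dMt}\big)$$
for any $t>0$. Take $t=(\log m)/(dM)$. Lemma 2 and (2) give
$$R\le Cm^{-1/2}+m^{-\alpha(\theta)+o(1)}.$$

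**Lower bound in (i).** Take $H$ uniform, and compare $u\equiv0$ with $u\equiv m^{-1/2}$. By (5), the chi-squared divergence per cluster is at most $3/(8m)$. By (6), the estimands differ by at least $m^{-1/2}/24$. Le Cam's two-point bound gives the claim.

**Lower bound in (ii).** Fix $s\in(0,s(\theta))$, and take $\eta\in(0,1)$ small enough that
$$\theta\{\log_2(1+\kappa)-s\log_2\kappa\}>1+\eta.$$
Put $n'=2\lfloor n/2\rfloor$. Let $y(a)$ be the distance of $(a_1,\dots,a_{n'})$ from the vector of $n'/2$ ones followed by $n'/2$ zeros. Define $H\in\mathcal H$ by
$$H(a)\propto\max\big\{2^{n'-n}\kappa^{y(a)}(1+\kappa)^{-n'},\ m^{-1-\eta}\big\}.$$
The first entry is a probability mass function and $2^n\le m^{1+o(1)}$, so the normalizing constant is eventually in $[1,2]$. By the choice of $\eta$, the second entry eventually attains the maximum whenever $y(a)\le sn'$.

Exchanging the two halves of the first $n'$ coordinates and then complementing all coordinates preserves $y$ and sends $\bar a$ to $1-\bar a$. Therefore $p\ge1/2$. For the same reason, the set $S$ of nonconstant $a$ with $y(a)\le sn'$ and $\bar a\ge\rho$ has size $m^{\theta h(s)+o(1)}$.

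Draw $u(a)$, $a\in S$, independently from $\pi_+$ or $\pi_-$ with $\ell=\lceil2/\eta\rceil$, and set $u=0$ elsewhere. Condition (a) of Lemma 4 holds with $L=\ell-1$, because $2^n(4m^{-\eta})^\ell\to0$.

The prior means of $\Psi$ differ by at least $g_\ell|S|m^{-1-\eta}/(2n)$. The prior standard deviations are $O(|S|^{1/2}m^{-1-\eta})$, which is of smaller order. Chebyshev's inequality and Lemma 4 give
$$R^{\rm kn}\ge m^{\theta h(s)-1-\eta+o(1)}.$$
Let $\eta\downarrow0$ and then $s\uparrow s(\theta)$. ∎

### A.4 Proof of Theorem 2: upper bounds

**Pilot event.** Hoeffding's inequality gives $\dim V\le2^{n+1}e^{-n\delta^2/2}$, so
$$e_n\le2^{(\gamma/2-\delta^2/4)n+o(n)}.\tag{8}$$
The sets $\{v>0\}$, $v\in V$, have Vapnik–Chervonenkis dimension at most $\dim V$. Hence $E\|\mathbb H-H\|_V\le C(\dim V/M)^{1/2}$ (Devroye & Lugosi 2001, Chapters 3–4).

By Chernoff's bound, each of the inequalities
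$$H(a)\ge\mathbb H(a)/2-n^2/M,\qquad H(a)\le2\mathbb H(a)+n^2/M$$
fails with probability at most $e^{-n^2/2}$. So with probability $1-o(1)$, both hold for every $a$ and $H$ itself satisfies (3). On this event,
$$\|H-\widehat H\|_V\le2e_n,\qquad H\le4\widehat H+5n^2/M.$$

Since $\widehat\Psi$ is bounded, it suffices to condition on such a pilot and to ignore the restriction on the Poisson fold sizes. Put $x(a)=H(a)/q(a)$. For both known and unknown $H$,
$$\max_ax(a)\le2^{\gamma n+o(n)},\qquad\max_a\{Mq(a)\}^{-1}\le2^{\gamma n+o(n)}.\tag{9}$$
The tuning constants chosen below do not depend on $n$.

**Variance.** A Poisson variable $K$ with mean $\lambda$ has $E(K)_i=\lambda^i$ and $E\{(K)_i^2\}\le C(\lambda^i+\lambda^{2i})$ for $i\le L$. By (9), $EZ_j(a)^2\le2^{2\gamma Ln+o(n)}$. Independence across vectors and folds, together with (4), gives
$$\mathrm{var}(\widehat\psi_j)\le\sum_a\{W_j(a)^2+W_j(a)/M\}EZ_j(a)^2\le2^{2\gamma Ln+o(n)}\Big\{\Big(\frac\kappa{1+\kappa}\Big)^n+\frac1M\Big\}.$$
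This tends to zero provided
$$2\gamma L<\min\{\log_2(1+1/\kappa),\,1-\gamma\}.\tag{10}$$

**Bias.** The mean of $Z_j(a)$ is $\Omega\{x(a)\}$ times the mean of a Kaplan–Meier estimate from $k$ observations. Lemma 1 and (1) give
$$|E\widehat\psi_j-\psi_j|\le(1-d)^k+(1+\kappa)\sum_aH(a)\,|1-\Omega\{x(a)\}|.\tag{11}$$

**Known $H$.** Take $k=L=\lfloor\log_2(1+1/\kappa)/(4\gamma)\rfloor$, which satisfies (10) for small $\gamma$. Here $x\le1$ everywhere, and $x=1$ outside a set of $H$-mass at most $1/n$. So (11) is at most $(1-d)^k+o(1)$. With (2), this proves the upper bound in (ii).

**Unknown $H$.** Set
$$r_0=\lceil1/\log\kappa\rceil,\quad\kappa_0=\kappa^{r_0}\in[e,e\kappa],\quad\Lambda=16\kappa_0^4,\quad x_0=(\Lambda^2+1)^{-1},\quad\delta=\gamma^{1/4},\quad\beta=\delta^{2r_0}.$$
Let $L$ be the largest integer with $(2\kappa_0^4)^{L+1}\le\beta^{-1/2}$, and let $k=\lfloor x_0L/2\rfloor$. As $\gamma\to0$, $L$ is of order $\log(1/\gamma)$. So for small $\gamma$, (10) holds, $k\ge1$, $\beta\le1/4$, and $\gamma(L+1)\le\delta^2/4$. Split the sum in (11) into three parts.

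First, where $x\in[x_0,1]$, Chernoff's bound gives
$$1-\Omega(x)=\mathrm{pr}\{\mathrm{Bin}(L,x)<k\}\le e^{-x_0L/8}.$$

Second, where $x<x_0$, $|1-\Omega(x)|\le1$, and either $\widehat H>\Lambda H$ or $H<2^{-n}/n$. By Lemma 3 with the distributions exchanged,
$$H\{\widehat H>\Lambda H\}\le\widehat H\{\widehat H>\Lambda H\}\le4e_n+25\kappa_0^3\beta.$$
This part therefore contributes at most $25\beta^{1/2}+o(1)$.

Third, where $x>1$, $|1-\Omega(x)|\le(2x)^L$. For $i\ge1$, the shell $\kappa_0^{4(i-1)}<x\le\kappa_0^{4i}$ is contained in $\{H>16\kappa_0^{4i}\widehat H\}$. By Lemma 3 with $r=ir_0$, its mass is at most $4e_n+25(\kappa_0^3\beta)^i$. By (9), only $O(n)$ shells are nonempty. Their total contribution is at most
$$25\cdot2^L\sum_{i\ge1}(\kappa_0^{4L+3}\beta)^i+e_n2^{\gamma Ln+o(n)}\le50\beta^{1/2}+o(1),$$
where the last term vanishes by (8) and $\gamma(L+1)\le\delta^2/4$.

Thus the bias is at most
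$$(1-d)^k+(1+\kappa)\big(e^{-x_0L/8}+75\beta^{1/2}\big)+o(1).$$
Now $\beta=\gamma^{r_0/2}$ and $L+2>r_0\log(1/\gamma)/\{4\log(2\kappa_0^4)\}$. The bound is therefore at most $C\gamma^{c'r_0}+o(1)$, with $C$ and $c'>0$ depending only on $d$ and an upper bound for $\kappa$. Since $r_0\ge1/\log\kappa$, the upper bound in (i) follows from (2) for small $\gamma$. ∎

### A.5 Proof of Theorem 2: lower bounds

**Known $H$.** Take $H$ uniform. Draw every $u(a)$ independently from $\pi_+$ or $\pi_-$, with $\ell=\lfloor1/\gamma\rfloor+1$. Then $2^n(4m2^{-n})^\ell\to0$. By (6), the prior means of $\Psi$ differ by at least $g_\ell/2$, and the prior variances tend to zero. Lemma 4 gives $R^{\rm kn}\ge g_\ell/32$, which by (7) exceeds $e^{-4/\gamma}$ for small $\gamma$.

**Unknown $H$.** The idea is to match only order $\log(1/\gamma)$ moments through censoring, which leaves a much larger gap. The remaining moments are matched by rare peaks in $H$. Put $G=32/\gamma^2$ and $L=\lceil2/\gamma\rceil$, and let $\ell$ be the least integer with $\kappa^{\ell-1}\ge2G$. An integer $J$, independent of $n$, is chosen in Step 4.

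*Step 1: Blocks.* Let $v(r)$ be the size of a Hamming ball of radius $r$, and fix $r=\lfloor\gamma^2n/16\rfloor$. Since $h(x)\le2x^{1/2}$ and $v(i+1)/v(i)\le(n+1)/(i+1)$,
$$v(r)\le2^{\gamma n/2},\qquad v(r+J)\le G^Jv(r).$$

Let $w$ be the weights for uniform $H$, and let $D=\lceil2^n/v(r)\rceil$. Balls of radius $r$ around $D$ independent uniform centers cover each vector with probability at least $1-1/e$. By (6), some choice of centers $z_1,\dots,z_D$ covers $w$-weight at least $1/4$. Partition the covered set into blocks $B_i$, each within distance $r$ of $z_i$. Let $E_i$ be the ball of radius $r+J$ around $z_i$.

*Step 2: Priors for $\xi_i=(t_i,u_i)$.* By Lagrange interpolation, there is a signed measure $\zeta$ on $L+1$ points of $[1/2,1]$ with $\int f\,d\zeta=f(0)$ for every polynomial $f$ of degree at most $L$.

Let $\vartheta$ be the signed measure on $\{\kappa^Ji/(2L):0\le i\le L\}$ with the same moments of orders $0,\dots,L$ as $\pi_+-\pi_-$. In the variable $u/\kappa^J$, these moments vanish below order $\ell$, and are otherwise at most $\kappa^{-J\ell}$ in absolute value. Inverting a Vandermonde matrix that depends only on $L$ shows that $\vartheta$ has total variation at most a constant times $\kappa^{-J\ell}$.

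The measure $\zeta\otimes\vartheta$ has total mass zero. Its positive and negative parts $Q_+$ and $Q_-$ thus have a common mass $\eta\le C_L\kappa^{-J\ell}$, where $C_L$ depends only on $L$. With $\delta_0$ the point mass at zero, take the priors
$$\frac{\delta_0\otimes\pi_++Q_-}{1+\eta}\qquad\text{and}\qquad\frac{\delta_0\otimes\pi_-+Q_+}{1+\eta}.$$
Their difference is proportional to $\delta_0\otimes(\pi_+-\pi_-)-\zeta\otimes\vartheta$, so their mixed moments agree up to degree $L$.

Either prior can be generated by first drawing $u_i^\circ\sim\pi_\pm$ and setting $\xi_i=(0,u_i^\circ)$. Independently, with probability $\eta/(1+\eta)$, this is replaced by a *peak*, for which $t_i\in[1/2,1]$ and $u_i\in[0,\kappa^J/2]$.

*Step 3: Laws.* With independent $I_i\sim\mathrm{Bernoulli}(t_i)$, define
$$X_t(a)=E\max\Big\{1,\ \max_iI_i\,\kappa^{J-(|a-z_i|-r)_+}\Big\}.$$
This function lies in $[1,\kappa^J]$. It is log-Lipschitz, being a mixture of maxima of log-Lipschitz functions. It is affine in each $t_i$ and depends on $t_i$ only on $E_i$. On $B_i$, $X_t\ge\max(1,t_i\kappa^J)\ge u_i$.

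Let $\nu_\xi$ give mass $2^{-n}X_t(a)$ to $\{A=a\}$, with conditional law $\Pi_{a,u(a)}$. Here $u(a)=u_i/X_t(a)$ on $B_i$, and $u(a)=0$ outside the blocks. For $a\in B_i$, the restriction of $\nu_\xi$ to $\{A=a\}$ is
$$2^{-n}\big\{X_t(a)\Pi_{a,0}+u_i(\Pi_{a,1}-\Pi_{a,0})\big\}.$$
So $\nu_\xi$ is affine in each $\xi_i$. Also $m\nu_\xi(E_i)\le C2^{-\gamma n/2}$, $D\le2^n$, and $(L+1)\gamma/2>1$. Condition (a) of Lemma 4 follows.

*Step 4: Separation.* Let $\Psi^\circ$ be the estimand before any peaks are inserted. Its two prior means differ by at least $g_\ell/4$, and its prior variances are at most $4\cdot2^{-n}v(r)\to0$.

Let $U$ be the union of the sets $E_i$ with a peak, and let $\Gamma=\nu_\xi(A\in U)$. Since $Dv(r)\le2^{n+1}$,
$$E\Gamma\le D\eta\,2^{-n}\kappa^JG^Jv(r)\le2C_L(G\kappa^{1-\ell})^J\le2C_L2^{-J}.$$
Choose $J$ so that $\mathrm{pr}(\Gamma>g_\ell/200)\le1/16$ under both priors.

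The estimand is the ratio of
$$2^{-n}\sum_{\bar a\ge\rho}X_t(a)\,n^{-1}\sum_jF_j\{\sigma_j(a)\}\qquad\text{to}\qquad2^{-n}\sum_{\bar a\ge\rho}X_t(a).$$
Peaks alter a term of the numerator only if $a\in U$ or $\sigma_j(a)\in U$. For each $j$, these $a$ have $\nu_\xi$-mass at most $2\Gamma$, because $X_t=1$ outside $U$ and $X_t\ge1$ everywhere. The denominator is at least $1/2$ and changes by at most $\Gamma$. Hence $|\Psi-\Psi^\circ|\le6\Gamma$.

When $\Gamma\le1$, also $p\ge1/4\ge d$, so $P_\xi\in\mathcal P$. By Chebyshev's inequality, condition (b) of Lemma 4 holds for large $n$ with $g=g_\ell/16$. Thus
$$R\ge g_\ell/64\ge22^{-\ell}/128.$$
Finally, $\ell\le2+\log(64/\gamma^2)/\log\kappa$ and $2\log22<7$, so this exceeds $\gamma^{7/\log\kappa}$ for small $\gamma$. ∎

### A.6 Proof of Corollary 1

If $\limsup n/\log_2m>1$, then $m\le2^{(1-\gamma)n}$ along a subsequence, for some $\gamma\in(0,\gamma_0]$. By monotonicity in $m$ and Theorem 2(ii), $R\ge R^{\rm kn}\ge e^{-4/\gamma}$ eventually along it.

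Conversely, suppose $\limsup n/\log_2m\le1$. Along subsequences with bounded $n$, the upper bound argument of Section A.3 with $|\{H\le t\}|\le2^n$ gives $R\to0$. Along subsequences with $n\to\infty$, eventually $m\ge2^{(1-\gamma)n}$ for each fixed $\gamma\in(0,\gamma_0]$. Theorem 2(i) gives $\limsup R\le\gamma^{c/\log\kappa}$, and $\gamma$ is arbitrary. ∎
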